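# Sharp sample size inflation for projection-based testing of longitudinal and sparse functional data with missed visits

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-based two-sample tests for longitudinal data have been reported to be "missing-immune": their power appears almost unchanged when visits are missed. This article determines how much power missed visits can destroy.

For a test on $K$ principal components, the worst-case sample size inflation over all covariance matrices is exactly the reciprocal of the smallest probability of attending $K$ given visits. If each visit is missed independently with probability $q$, this is $(1-q)^{-K}$, whatever the number of visits, the eigenvalues or the measurement error. The same sharp factor governs any contrast with $K-1$ sign changes under a totally positive covariance with added noise. The customary factor $1/(1-q)$ therefore protects an average effect, while a slope can require $1/(1-q)^2$.

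For irregular schedules and arbitrary mean differences, we identify the exact inflation exponent of a covariance function. We also give conditions for true immunity and locate the critical missing rate at which the guarantee breaks down.

## 1 Introduction

The sample size of a longitudinal trial is usually computed for complete data and then enlarged to allow for missed visits, most often by dividing by the expected attendance rate. More careful formulas take a covariance structure and a pattern of missingness as inputs (Hedeker et al., 1999; Jung and Ahn, 2003). Others treat the last-visit effect under monotone dropout (Lu et al., 2008; Tang, 2017). At the design stage, however, the full covariance is seldom known, and missed visits need not be monotone. The designer needs an inflation factor that is valid without this knowledge.

The question is most pressing for methods of functional data analysis, whose attraction is that they leave the covariance unspecified. Wang (2021) compares two groups through a Hotelling statistic built from the shrinkage scores of Yao et al. (2005). Koner and Luo (2023) develop power and sample size (PASS) calculations for this test. From numerical experiments with up to 40% of the observations deleted, they describe it as missing-immune within a certain range. They do not determine that range or bound the loss. Minimax results such as those of Cai and Yuan (2011) do not answer the question either, because they leave unspecified the constants on which a sample size depends.

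In this article, we give sharp answers. The main result is that a test on $K$ principal components is never harmed more than a complete-case analysis of $K$ visits would be, and that it can be harmed that much. This holds for every covariance and every distribution of the missed visits. We then obtain sharp laws for prespecified contrasts and for irregular schedules, and we describe when the inflation is close to one. We know of no earlier bounds of this kind that are uniform over the covariance, the number of visits and the noise level.

Several tools are borrowed. The determinantal identity (S2) is used by Mutný et al. (2020) to analyze block coordinate descent; see also Rodomanov and Kropotov (2020). There the random subset is tailored to the matrix, whereas here its law is imposed on us. Sums of positive semidefinite matrices with small supports are studied under the name factor width by Boman et al. (2005). Conditioning at the sign changes of a function comes from the theory of $n$-widths of totally positive kernels (Pinkus, 1985). The condition in Theorem 4(b) is analogous to spectral independence (Anari et al., 2020).

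Section 2 describes the tests and defines the inflation factors. Section 3 presents the main results, Section 4 evaluates some examples exactly, and Section 5 discusses limitations. All proofs are in the Supplementary material.

## 2 Projection-based testing framework

We begin with a common schedule of $m$ visits. Irregular schedules are treated in Section 3.3. Subject $i$ of group $g=1,2$ has the response vector
$$Y_{i,g}=\mu_g+e_{i,g}\in\mathbb R^m,\qquad i=1,\dots,n_g,$$
where the errors are i.i.d. with mean zero and positive definite covariance $G$. The matrix $G$ includes measurement error. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_m$, with orthonormal eigenvectors $\psi_k$. We put $\Psi=(\psi_1,\dots,\psi_K)$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_K)$.

A subject attends a random set $S\subseteq\{1,\dots,m\}$ of visits, and each visit has a positive probability of being attended. Subjects are independent. We assume one of the following.

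- **(A1)** $S$ is independent of the responses and has the same law in both groups. The error distribution is arbitrary.
- **(A2)** The errors are Gaussian and visits are missing at random: $P(S=s\mid Y)=\varphi_s(Y_s)$, with the same functions $\varphi_s$ in both groups. The law of $S$ then refers to the null hypothesis.

Write $G_S^{-1}$ for the inverse of the principal submatrix $G_S$, padded with zeros to size $m\times m$. Define
$$\mathcal I=E\,[G_S^{-1}],\qquad \pi_k=\min_{|J|\le k}P(J\subseteq S).$$
The matrix $\mathcal I$ is positive definite, and it equals $G^{-1}$ for complete data. If visits are missed independently with probability $q=1-p$, then $\pi_k=p^k$ for $k\le m$. We write $\preceq$ for the positive semidefinite order.

### 2.1 Asymptotic non-null distribution of the test

Let $\hat\mu_0$ and $\hat G$ be consistent estimators of the pooled mean and of $G$. For each subject put $U=\hat G_S^{-1}(Y-\hat\mu_0)$. Let $D_n$ be the difference of the two group averages of $U$, and let $\hat{\mathcal I}$ be the pooled sample covariance of $U$. With $n=n_1+n_2$, Hotelling's statistic for the scores $A^\top U$ is
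$$T_n(A)=\frac{n_1n_2}{n}\,D_n^\top A\,(A^\top\hat{\mathcal I}A)^{-1}A^\top D_n .$$

The shrinkage scores are $\hat\Lambda\hat\Psi^\top U$, so the *projection test* uses $A=\hat\Psi$. The *contrast test* for an $m\times K$ matrix $C$ uses $A=\hat{\mathcal I}^{-1}C$. It is the Wald test of $C^\top(\mu_1-\mu_2)=0$ based on a one-step generalized least squares estimate with unstructured means. When $\Psi$ is estimated, we assume $\lambda_K>\lambda_{K+1}$ or $K=m$.

The following standard calculation links power to $\mathcal I$.

**Proposition 1.** *Let $n_1/n\to\omega\in(0,1)$, $\mu_1=\mu+(1-\omega)\eta/\sqrt n$ and $\mu_2=\mu-\omega\eta/\sqrt n$. If $\hat A$ converges in probability to a matrix $A$ of full column rank $K$, then $T_n(\hat A)$ converges to a noncentral $\chi^2_K$ law with noncentrality*
$$\omega(1-\omega)\,\eta^\top\mathcal IA\,(A^\top\mathcal IA)^{-1}A^\top\mathcal I\eta. \tag{1}$$
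*For Gaussian errors, the largest limiting power of any level $\alpha$ test against this alternative is $\Phi\big(\{\omega(1-\omega)\eta^\top\mathcal I\eta\}^{1/2}-z_\alpha\big)$.*

### 2.2 Inflation factors

Define
$$F(C)=\max_{0\ne c\in\operatorname{col}(C)}\frac{c^\top\mathcal I^{-1}c}{c^\top Gc},\qquad f(\eta)=\frac{\eta^\top G^{-1}\eta}{\eta^\top\mathcal I\eta}.$$
By (1), $F(C)$ is the smallest multiple of the sample size that restores the complete-data local power of the contrast test against every alternative.

The factor $f(\eta)$ plays the same role for the most powerful test against $\eta$. It is also the factor for the projection test when $\eta\in\operatorname{col}(\Psi)$. The Cauchy–Schwarz inequality gives
$$f(\eta)\le F(G^{-1}\eta). \tag{2}$$

The matrix $R=\Lambda^{1/2}\Psi^\top\mathcal I\Psi\Lambda^{1/2}$ satisfies $0\prec R\preceq I$. It records the information that the projection test retains: against $\eta=\Psi\Lambda^{1/2}z$, missed visits change the noncentrality from a multiple of $z^\top z$ to the same multiple of $z^\top Rz$.

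The formula of Koner and Luo (2023) takes the mean difference of the shrinkage scores to be $\Psi^\top\eta$, whereas it is $\Lambda\Psi^\top\mathcal I\eta$. In the present setting this substitutes $R^{-1}$ for $R$, so that the computed power rises as data are deleted, as it does in their Table 2. That table therefore does not establish immunity.

## 3 Power and sample size (PASS) guarantees

### 3.1 Leading principal components

Let $G\vee\lambda_K$ be the matrix obtained from $G$ by raising every eigenvalue below $\lambda_K$ to $\lambda_K$.

**Theorem 2.** *Let $G$ be any positive definite matrix, let $S$ have any law, and let $1\le K\le m$.*

*(a) We have $\mathcal I\succeq\pi_K\,(G\vee\lambda_K)^{-1}$. Consequently*
$$F(\Psi)\le 1/\pi_K,\qquad f(\eta)\le1/\pi_K\quad\text{for all }0\ne\eta\in\operatorname{col}(\Psi).$$

*(b) The eigenvalues $\rho_1\le\dots\le\rho_K$ of $R$ satisfy*
$$\rho_1+\dots+\rho_j\ \ge\ \min_{|J|=K}E\,(|J\cap S|-K+j)_+,\qquad j=1,\dots,K.$$

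*(c) These bounds are sharp for every law of $S$. That is, $\sup_Gf(\psi_K)=\sup_GF(\Psi)=1/\pi_K$, and the infimum over $G$ of the left side in (b) equals the right side.*

Theorem 2 is our main result. Each principal component typically involves all $m$ visits, and complete cases may be exponentially rare. Yet only attendance at $K$ visits at a time matters. Since part (c) concerns $f$, no other test can offer a better guarantee.

For independent missingness, the right side of (b) is $E(B-K+j)_+$ with $B\sim\operatorname{Bin}(K,p)$. The case $j=K$ says that the average retained fraction is at least $p$. The customary rule is thus safe on average over directions, although the worst direction can retain only $p^K$.

The theorem also has an exact finite-sample form, obtained by applying it to the empirical law of the attendance patterns. Suppose that (A1) holds, $G$ is known, and every set of $K$ visits was attended by at least $n_*$ subjects of a group. Given the patterns, the generalized least squares estimator of $\Psi^\top\mu_g$ then has covariance at most $\Lambda/n_*$.

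The projection test has no such guarantee outside $\operatorname{col}(\Psi)$. Its noncentrality vanishes when $\Psi^\top\mathcal I\eta=0$, which is compatible with $\Psi^\top\eta\neq0$ unless $\mathcal I$ preserves $\operatorname{col}(\Psi)$. The contrast test with $C=\hat\Psi$ has the same complete-data local power and is protected against every alternative.

### 3.2 Prespecified contrasts

Protocols often specify an average, a slope or a polynomial trend instead of a principal component. Order the visits in time, and count the sign changes of a vector after discarding its zeros.

**Theorem 3.** *Let $G=\Sigma+D$ be positive definite, where $D$ is a nonnegative diagonal matrix and $\Sigma$ is a covariance matrix all of whose minors of order at most $k$ are nonnegative. If $c\neq0$ has at most $k-1$ sign changes, then*
$$F(c)\le1/\pi_k .$$
*Suppose further that $P(J\subseteq S)$ depends only on $|J|$. Then, for every $c$ with exactly $k-1$ sign changes, the supremum of $F(c)$ over these $G$ equals $1/\pi_k$.*

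The condition on $\Sigma$ holds for every $k$ and every schedule for the following covariances (Karlin, 1968):

- a random intercept;
- Gauss–Markov processes with nonnegative correlations, including Brownian motion and CAR(1);
- the squared exponential covariance;
- Matérn covariances of half-integer smoothness.

For $k=2$, any stationary covariance with a nonnegative log-concave autocorrelation function qualifies. Independent measurement error of any size may be added.

For this class, the worst-case inflation under independent missingness is exactly $(1-q)^{-1}$ for an area under the curve and $(1-q)^{-2}$ for a slope. It is $(1-q)^{-K}$ for the joint test of all polynomial trends of degree below $K$. The case $k=1$ is a familiar inverse probability weighting calculation.

### 3.3 Irregular schedules and arbitrary mean differences

Now let each subject have a finite random schedule $T\subset[0,1]$ with an arbitrary law. The responses follow a Gaussian process with covariance function $\Sigma$, observed with independent errors of variance $\tau^2>0$. The schedule is independent of the responses, and each planned visit is missed independently with probability $q=1-p$.

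For a mean difference function $\eta$, the information that determines the best power is
$$I_q(\eta)=E\big[\eta_S^\top(\Sigma_S+\tau^2I)^{-1}\eta_S\big],$$
where $S\subseteq T$ is the set of attended times. The inflation is $I_0(\eta)/I_q(\eta)$. For a strictly positive definite $\Sigma$, put
$$w(\Sigma)=\inf\big\{w:\ \Sigma_T^{-1}\preceq w\operatorname{diag}(\Sigma_T^{-1})\text{ for every finite }T\big\}.$$

**Theorem 4.** *The following bounds hold for every law of the schedule, every $\tau^2>0$, every $\eta$ and every $q\in(0,1)$.*

*(a) If $\Sigma$ has rank $K$, then $I_q(\eta)\ge p^{K+1}I_0(\eta)$. If $\eta$ is in the span of its eigenfunctions, then $I_q(\eta)\ge p^KI_0(\eta)$. Neither exponent can be lowered over this class.*

*(b) If $\Sigma$ is strictly positive definite, then $I_q(\eta)\ge p^{w(\Sigma)}I_0(\eta)$. For each such $\Sigma$, no smaller exponent is valid. For Gauss–Markov processes, $w(\Sigma)\le2$.*

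*(c) Suppose that the reproducing kernel Hilbert space of $\Sigma$ is the Sobolev space $H^r[0,1]$, with an equivalent norm, for an integer $r\geq1$. There is a constant $c_\Sigma>0$, depending only on $\Sigma$, such that*
$$c_\Sigma\,p^{r+1}\ \le\ \inf\frac{I_q(\eta)}{I_0(\eta)}\ \le\ p^{r+1},$$
*where the infimum is over schedules, noise levels and mean differences.*

The noise level is absent from these bounds because measurement error acts on the information exactly like a further random deletion of visits; see (S4). Part (c) covers the Matérn covariance of smoothness $r-1/2$. It shows that smoother trajectories are more fragile in the worst case.

The three simulation models of Koner and Luo (2023) are compound symmetry, CAR(1) and a rank-two process. For these, the inflation $I_0/I_q$ is at most $p^{-2}$, $p^{-2}$ and $p^{-3}$ respectively, for every mean difference.

### 3.4 When is the test missing-immune?

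Return to a common schedule, with visits missed independently with probability $q\in(0,1)$. For $L<m$, let $\varepsilon_L=\max_j\sum_{k\le L}\psi_k(j)^2$ be the largest leverage of a visit on the first $L$ components. Put
$$\delta_L=\inf_{0<x<p}\Big\{L\,e^{-d(x\|p)/\varepsilon_L}+\frac{q\,\varepsilon_L}{x}\Big\},\qquad d(x\|p)=x\log\frac xp+(1-x)\log\frac{1-x}{q}.$$

**Theorem 5.** *(a) For every $G$ and every $K\le L<m$,*
$$1+\frac qp\,\frac{\lambda_m}{\lambda_K}\ \le\ f(\psi_K)\ \le\ F(\Psi)\ \le\ \frac1{1-\delta_L}\Big(1+\frac qp\,\frac{\lambda_{L+1}}{\lambda_K}\Big),$$
*where the last inequality requires $\delta_L<1$.*

*(b) Fix $\theta\in(0,1)$. Let $F^*$ be the supremum of $F(\Psi)$ over all $m>K$ and all $G$ with $\varepsilon_K\le1/\ell$ and $\lambda_{K+1}\le\theta\lambda_K$. If $\ell\to\infty$ through the integers and $\ell^{-1}\log K\to\beta\in[0,\infty)$, then*
$$F^*\longrightarrow\begin{cases}1+\theta q/(1-q),&q<e^{-\beta},\\ \infty,&q>e^{-\beta}.\end{cases}$$

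Immunity therefore requires the noise floor $\lambda_m$ to be small relative to $\lambda_K$. It holds, for every fixed $q<1$, along any sequence of designs with $\lambda_{L+1}/\lambda_K\to0$ and $\varepsilon_L\log(L+1)\to0$.

In part (b), $\ell$ measures the number of visits per component. The critical missing rate is approximately $K^{-1/\ell}$.

### 3.5 Sample size calculation

Theorems 2 and 3 give a calculation that needs only the $K\times K$ covariance of the summaries being tested.

> **Algorithm 1.** Guaranteed local power under missed visits.
>
> *Input:* level $\alpha$, power $\gamma$, allocation fraction $\omega$, effect $\Delta=C^\top(\mu_1-\mu_2)$, the matrix $C^\top GC$, and a lower bound $\pi$ on $\pi_K$. Here $C=\Psi$, or $C$ spans the polynomials of degree below $K$ and $G$ is as in Theorem 3 with $k=K$.
>
> 1. Find the noncentrality $\nu$ at which the level $\alpha$ test with $K$ degrees of freedom has power $\gamma$.
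> 2. Compute $n_0=\nu/\{\omega(1-\omega)\Delta^\top(C^\top GC)^{-1}\Delta\}$.
> 3. Enrol $\lceil n_0/\pi\rceil$ subjects and analyze the trial with the contrast test.

## 4 Numerical studies

Two examples with independent missingness can be evaluated exactly.

Under compound symmetry with correlation $1/2$, the matrices $G$ and $\mathcal I$ have the same eigenspaces. The average over visits retains the fraction
$$r_1=\frac{m+1}{m}\Big\{1-\frac{1-q^{m+1}}{(m+1)p}\Big\}.$$
Since $\operatorname{tr}(G\mathcal I)=pm$, every contrast summing to zero retains $(pm-r_1)/(m-1)$.

With two visits of equal variance and correlation $\varrho$, the change score retains $p^2+pq(1-\varrho)$.

**Table 1.** Exact inflation factors and the sharp bounds.

| | $q=10\%$ | $q=20\%$ | $q=40\%$ |
|---|---|---|---|
| Compound symmetry, $m=5$, average | 1.02 | 1.05 | 1.15 |
| Bound $(1-q)^{-1}$ | 1.11 | 1.25 | 1.67 |
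| Compound symmetry, $m=5$, slope | 1.14 | 1.31 | 1.88 |
| Two visits, $\varrho=0.8$, change | 1.21 | 1.49 | 2.45 |
| Bound $(1-q)^{-2}$ | 1.23 | 1.56 | 2.78 |

The first row shows the near-immunity that motivated this work. The slope in the same model already needs more than the customary inflation. An ordinary two-visit design comes close to the worst case.

## 5 Conclusion and discussion

The worst-case price of missed visits is governed by one exponent. Depending on the setting, it is the number of components tested, one more than the number of sign changes of the contrast, or one more than the Sobolev order of the covariance. None of these bounds depends on the number of visits or on the noise level.

The matrix inequalities are exact, but their translation into power with an estimated covariance is asymptotic. Theorem 4 concerns the best attainable power and does not address covariance estimation under irregular schedules. We have not determined the best constant $c_\Sigma$ for $r\geq2$. Nonignorable missingness, and mechanisms that differ between the groups, are not covered.

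## References

Anari, N., Liu, K. and Oveis Gharan, S. (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. *Proc. FOCS*.

Boman, E. G., Chen, D., Parekh, O. and Toledo, S. (2005). On factor width and symmetric H-matrices. *Linear Algebra Appl.* 405, 239–248.

Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39, 2330–2355.

de Boor, C. (1976). Splines as linear combinations of B-splines. A survey. In *Approximation Theory II*, 1–47. Academic Press.

Hedeker, D., Gibbons, R. D. and Waternaux, C. (1999). Sample size estimation for longitudinal designs with attrition. *J. Educ. Behav. Statist.* 24, 70–93.

Jung, S.-H. and Ahn, C. (2003). Sample size estimation for GEE method for comparing slopes in repeated measurements data. *Statist. Med.* 22, 1305–1315.

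Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Koner, S. and Luo, S. (2023). Power and sample size calculation of two-sample projection-based testing for sparsely observed functional data. arXiv:2310.06252.

Lu, K., Luo, X. and Chen, P.-Y. (2008). Sample size estimation for repeated measures analysis in randomized clinical trials with missing data. *Int. J. Biostat.* 4, Article 9.

Mutný, M., Dereziński, M. and Krause, A. (2020). Convergence analysis of block coordinate algorithms with determinantal sampling. *Proc. AISTATS*.

Pinkus, A. (1985). *n-Widths in Approximation Theory*. Springer.

Rodomanov, A. and Kropotov, D. (2020). A randomized coordinate descent method with volume sampling. *SIAM J. Optim.* 30, 1878–1904.

Tang, Y. (2017). Closed-form REML estimators and sample size determination for mixed effects models for repeated measures under monotone missingness. *Statist. Med.* 36; arXiv:1611.00087.

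Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Wang, Q. (2021). Two-sample inference for sparse functional data. *Electron. J. Statist.* 15, 1395–1423.

Yao, F., Müller, H.-G. and Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *J. Amer. Statist. Assoc.* 100, 577–590.

---

# Supplementary material

## S1 Proof of theorems

### S1.1 Proof of Proposition 1

Put $U^0=G_S^{-1}(Y-\mu)$, and let $D_n^0$ be the difference of its group averages. Under the null hypothesis, $EU^0=0$ and $\operatorname{Cov}(U^0)=\mathcal I$. Under (A1) this follows by conditioning on $S$. Under (A2) it follows by differentiating twice in $\mu$ the identity
$$\sum_s\int\varphi_s(y_s)\,N(y_s;\mu_s,G_s)\,dy_s=1.$$

There are finitely many patterns $s$. For each, the between-group differences of the averages of $1\{S=s\}$ and of $1\{S=s\}(Y_s-\mu_s)$ are $O_p(n^{-1/2})$. Consistency of $\hat\mu_0$ and $\hat G$ therefore gives $D_n=D_n^0+o_p(n^{-1/2})$ and $\hat{\mathcal I}\to\mathcal I$ in probability. Hence, under the null hypothesis,
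$$\sqrt n\,D_n\to N\big(0,\mathcal I/\{\omega(1-\omega)\}\big).$$

Under (A1), the local alternative adds $\mathcal I\eta+o_p(1)$ to $\sqrt nD_n^0$ and leaves the other steps unchanged. For Gaussian errors, the log-likelihood ratio is
$$\omega(1-\omega)\big\{\sqrt n\,\eta^\top D_n^0-\tfrac12\eta^\top\mathcal I\eta\big\}+o_p(1).$$
Contiguity and Le Cam's third lemma then give the same shift under (A2). This proves (1). The last assertion follows from the Neyman–Pearson lemma. ∎

### S1.2 A determinantal decomposition

We use two identities. The first is the variational form of the Schur complement:
$$\eta^\top G_S^{-1}\eta=\min\{x^\top G^{-1}x:\ x_S=\eta_S\}. \tag{S1}$$

For the second, let $B$ be symmetric and $D$ diagonal. Start from $\det(B+D)=\sum_J\det(D_{J^c})\det(B_J)$, replace $B$ by $B+sxx^\top$, and compare the coefficients of $s$. This yields
$$\operatorname{adj}(B+D)=\sum_{J\ne\emptyset}\det(D_{J^c})\operatorname{adj}(B_J), \tag{S2}$$
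where each adjugate on the right is padded with zeros.

**Lemma S1.** *Suppose that $G\preceq\tilde G=B+D$, where $B\succeq0$ has rank at most $k-1$ and $D$ is a nonnegative diagonal matrix. Then $\mathcal I\succeq\pi_k\tilde G^{-1}$.*

*Proof.* Each $\operatorname{adj}(B_J)$ is positive semidefinite. It vanishes if $|J|>k$, because its entries are then minors of $B$ of order at least $k$. Dividing (S2) by $\det\tilde G>0$ gives
$$\tilde G^{-1}=\sum_{|J|\le k}M_J,$$
with $M_J\succeq0$ supported on $J\times J$.

If $x_S=\eta_S$, then $x^\top\tilde G^{-1}x\ge\sum_{J\subseteq S}\eta^\top M_J\eta$. By (S1),
$$G_S^{-1}\succeq\tilde G_S^{-1}\succeq\sum_{|J|\le k}1\{J\subseteq S\}\,M_J .$$
Taking expectations proves the lemma. ∎

### S1.3 Proof of Theorem 2

**(a)** The matrix
$$\tilde G=G\vee\lambda_K=\lambda_KI+\sum_{k<K}(\lambda_k-\lambda_K)\psi_k\psi_k^\top$$
satisfies the hypotheses of Lemma S1 with $k=K$. This gives the first claim. For $c\in\operatorname{col}(\Psi)$ we have $c^\top\tilde Gc=c^\top Gc$, so $F(\Psi)\le1/\pi_K$. The bound on $f$ follows from (2), since $G^{-1}$ preserves $\operatorname{col}(\Psi)$.

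**(b)** Put $R_S=\Lambda^{1/2}\Psi^\top\tilde G_S^{-1}\Psi\Lambda^{1/2}$, so that $R\succeq E\,R_S$. Fix $S$. Let $\Psi_S$ consist of the rows of $\Psi$ indexed by $S$, and let $A=\Psi_S^\top\Psi_S$ have eigenvalues $0\le a_1\le\dots\le a_K\le1$. Since $\tilde G_S=\lambda_KI+\Psi_S(\Lambda-\lambda_KI)\Psi_S^\top$,
$$R_S=\Lambda^{1/2}A\{\lambda_KI+(\Lambda-\lambda_KI)A\}^{-1}\Lambda^{1/2}.$$
When $A$ is invertible, this reads
$$R_S^{-1}=I+X(A^{-1}-I)X,\qquad X=\lambda_K^{1/2}\Lambda^{-1/2}.$$
As $X$ is a contraction, each ordered eigenvalue of $X(A^{-1}-I)X$ is at most the corresponding eigenvalue of $A^{-1}-I$. Thus the $i$th smallest eigenvalue of $R_S$ is at least $a_i$. By continuity in $A$, this also holds when $A$ is singular.

Independently of $S$, draw a set $J$ of $K$ visits with probability $\det(\Psi_J)^2$. These probabilities sum to one by the Cauchy–Binet formula. The same formula gives, for fixed $S$,
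$$E_J\,z^{|J\cap S|}=\det\{I+(z-1)A\}=\prod_{i=1}^K(1-a_i+a_iz).$$
So $|J\cap S|$ has the law of $b_1+\dots+b_K$, for independent Bernoulli variables $b_i$ with means $a_i$. Since $(b_1+\dots+b_K-K+j)_+\le b_1+\dots+b_j$, we obtain
$$a_1+\dots+a_j\ge E_J(|J\cap S|-K+j)_+ .$$
The sum of the $j$ smallest eigenvalues is a concave, increasing function of a symmetric matrix. Averaging over $S$ proves (b).

**(c)** Fix a set $J$ of $K$ visits. Let $\psi_1,\dots,\psi_K$ be the orthonormal polynomials on $J$ of degrees $0,\dots,K-1$, extended by zero. For $0<h<1$, take
$$G=\sum_{k\le K}h^k\psi_k\psi_k^\top+h^{K+1}(I-\Psi\Psi^\top). \tag{S3}$$
This matrix is block diagonal with respect to $J$ and $J^c$. Therefore $\Lambda^{1/2}\Psi^\top G_S^{-1}\Psi\Lambda^{1/2}$ is the orthogonal projection onto the row space of $\Psi_{S\cap J}\Lambda^{1/2}$.

Let $s=|S\cap J|$. The first $s$ columns of $\Psi_{S\cap J}$ form an invertible matrix, by uniqueness of polynomial interpolation. Row reduction shows that the row space converges, as $h\to0$, to the span of the first $s$ coordinate vectors. Hence
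$$R\to\operatorname{diag}\big\{P(|S\cap J|\ge k)\big\}_{k=1}^K .$$
In particular, $f(\psi_K)=1/R_{KK}\to1/P(J\subseteq S)$ and $\rho_1+\dots+\rho_j\to E(|J\cap S|-K+j)_+$. Choosing the minimizing $J$ and using (2) completes the proof. ∎

### S1.4 Proof of Theorem 3

**Upper bound.** Partition the visits into consecutive nonempty blocks $B_1,\dots,B_\ell$, with $\ell\le k$, on which $c$ has alternating weak signs. By continuity we may assume that $c$ has no zero entries. Let $Z$ consist of the last visits of $B_1,\dots,B_{\ell-1}$.

We first reduce to the case in which $\Sigma_Z$ is invertible. If $\Sigma$ has rank less than $\ell-1$, Lemma S1 applies directly with $\tilde G=G$. Otherwise, replace $\Sigma$ by $H\Sigma H$, where $H_{ij}=h^{(i-j)^2}$ and $0<h<1$. All minors of $H$ are positive, and $H\to I$ as $h\to0$. By the Cauchy–Binet formula, the minors of $H\Sigma H$ of order at most $k$ are nonnegative, and those of order $\ell-1$ are positive. Continuity justifies the replacement.

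Put $\Sigma'=\Sigma-\Sigma_{\cdot Z}\Sigma_Z^{-1}\Sigma_{Z\cdot}$, with $\Sigma'=\Sigma$ if $Z$ is empty. Its rows and columns indexed by $Z$ vanish. For $i\in B_a\setminus Z$ and $j\in B_b\setminus Z$, the Schur complement formula gives
$$\Sigma'_{ij}=(-1)^{(\ell-a)+(\ell-b)}\,\frac{\det\Sigma_{Z\cup\{i\},\,Z\cup\{j\}}}{\det\Sigma_Z},$$
where the indices of the minor are in increasing order. The sign arises because exactly $\ell-a$ elements of $Z$ exceed $i$, and exactly $\ell-b$ exceed $j$. The minor is nonnegative, so $c_i\Sigma'_{ij}c_j\ge0$ for all $i,j$.

Let $D'$ be diagonal with $D'_{ii}=c_i^{-2}\sum_jc_i\Sigma'_{ij}c_j\ge0$. Then
$$x^\top(D'-\Sigma')x=\frac12\sum_{i,j}c_i\Sigma'_{ij}c_j\Big(\frac{x_i}{c_i}-\frac{x_j}{c_j}\Big)^2\ge0,$$
with equality at $x=c$. Consequently $\tilde G=(\Sigma-\Sigma')+(D'+D)$ satisfies $\tilde G\succeq G$ and $c^\top\tilde Gc=c^\top Gc$. The matrix $\Sigma-\Sigma'$ is positive semidefinite of rank at most $k-1$. Lemma S1 now gives $c^\top\mathcal I^{-1}c\le c^\top Gc/\pi_k$.

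**Sharpness.** Choose visits $J=\{j_1<\dots<j_k\}$ on which $c$ strictly alternates in sign. With $e_j$ the coordinate vectors, put
$$u_i=|c_{j_{i+1}}|\,e_{j_i}+|c_{j_i}|\,e_{j_{i+1}},\qquad i=1,\dots,k-1.$$
These vectors span the space $V$ of vectors supported on $J$ and orthogonal to $c$. Take
$$\Sigma=\sum_{j\in J}e_je_j^\top+a\sum_iu_iu_i^\top,\qquad G=\Sigma+\tau^2I.$$
The block $\Sigma_J$ is tridiagonal, entrywise nonnegative and positive definite. Such a matrix has only nonnegative minors (Karlin, 1968), and so does $\Sigma$.

Let $\eta$ equal $c$ on $J$ and zero elsewhere. Then $\eta^\top G_S^{-1}\eta\le\eta^\top G^{-1}\eta\le\|\eta\|^2$ for every $S$. If a visit $j\in J$ is missed, changing the $j$th entry of $\eta$ produces a vector in $V$. By (S1), $\eta^\top G_S^{-1}\eta=O(1/a)$ in that case. Hence
$$F(c)\ge\frac{(c^\top\eta)^2}{(\eta^\top\mathcal I\eta)(c^\top Gc)}\ge\frac{\|\eta\|^4}{\{\pi_k\|\eta\|^2+O(1/a)\}\{\|\eta\|^2+\tau^2\|c\|^2\}} .$$
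Letting $a\to\infty$ and then $\tau\to0$ gives $1/\pi_k$. ∎

### S1.5 Proof of Theorem 4

It suffices to prove the lower bounds on $I_q$ for a fixed schedule $T$ and then average over $T$. Put $G=\Sigma_T+\tau^2I$.

**(a)** The first bound is Lemma S1 with $k=K+1$. If $\eta$ is in the span of the eigenfunctions, then $\eta_T\in\operatorname{col}(\Sigma_T)$. This space is spanned by at most $K$ leading eigenvectors of $G$, so Theorem 2(a) gives the second bound.

For sharpness of the first bound, use (S3) with $K+1$ components on $K+1$ visits, and take $\tau^2$ equal to the smallest eigenvalue. For the second, use (S3) with $K$ components on $K$ visits, and take $\tau^2$ equal to half the smallest eigenvalue.

**(b)** When $\Sigma_T$ is invertible, (S2) becomes
$$(\Sigma_T+\tau^2I)^{-1}=\sum_{J\subseteq T}v_J\,\Sigma_J^{-1},\qquad v_J=\frac{\tau^{2|T\setminus J|}\det\Sigma_J}{\det(\Sigma_T+\tau^2I)}, \tag{S4}$$
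where the $v_J$ are probabilities and $\Sigma_\emptyset^{-1}=0$.

Suppose $w=w(\Sigma)<\infty$. Applying (S4) to any $S\subseteq T$ shows that $Q=(\Sigma_S+\tau^2I)^{-1}$ satisfies $Q\preceq w\operatorname{diag}(Q)$. This is equivalent to $Q\operatorname{diag}(Q)^{-1}Q\preceq wQ$.

Write $i(S)=\eta_S^\top Q\eta_S$. By (S1), $i(S)-i(S\setminus\{j\})=(Q\eta_S)_j^2/Q_{jj}$. Therefore
$$p\,\frac{d}{dp}E\,i(S)=E\sum_{j\in S}\{i(S)-i(S\setminus\{j\})\}\le w\,E\,i(S).$$
So $p^{-w}E\,i(S)$ is nonincreasing in $p$, which proves the bound.

Conversely, suppose that the bound holds with an exponent $w'$. Differentiating at $p=1$ gives $Q\operatorname{diag}(Q)^{-1}Q\preceq w'Q$ for $Q=(\Sigma_T+\tau^2I)^{-1}$. Letting $\tau\to0$ shows that $w'\ge w(\Sigma)$.

For a Gauss–Markov process, $Q=\Sigma_T^{-1}$ is tridiagonal. Changing the signs of alternate coordinates turns $Q$ into $2\operatorname{diag}(Q)-Q$, which is therefore positive semidefinite. Hence $w(\Sigma)\le2$.

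**(c)** Let $T=\{t_1<\dots<t_N\}$ with $N>r$. Using divided differences, define
$$\mathcal E_T(\eta)=\sum_{i=1}^r\eta[t_1,\dots,t_i]^2+\sum_{i=1}^{N-r}(t_{i+r}-t_i)\,\eta[t_i,\dots,t_{i+r}]^2 .$$
We claim that there are constants $0<c_1\le c_2$, depending only on $\Sigma$, such that
$$c_1\mathcal E_T(\eta)\le\eta_T^\top\Sigma_T^{-1}\eta_T\le c_2\mathcal E_T(\eta). \tag{S5}$$

The middle term is the least squared Hilbert space norm of a function $g$ interpolating $\eta$ on $T$. For $i\le r$, the number $(i-1)!\,g[t_1,\dots,t_i]$ is a value of $g^{(i-1)}$. It follows that $\|g\|_{H^r}^2$ is equivalent, uniformly in $T$, to
$$\sum_{i\le r}g[t_1,\dots,t_i]^2+\int_0^1(g^{(r)})^2 .$$
The first sum is fixed by the data.

For the integral, let $N_i$ be the B-spline of order $r$ with knots $t_i,\dots,t_{i+r}$, normalized to have integral $(t_{i+r}-t_i)/r$. Put $b_i=\{r/(t_{i+r}-t_i)\}^{1/2}N_i$. The Peano formula gives
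$$\int b_i\,g^{(r)}=y_i:=r!\,\{(t_{i+r}-t_i)/r\}^{1/2}\,\eta[t_i,\dots,t_{i+r}].$$
Conversely, any square integrable function with these moments is the $r$th derivative of an interpolant. The least value of the integral is thus $y^\top\Gamma^{-1}y$, where $\Gamma$ is the Gram matrix of the $b_i$. By the stability of B-splines (de Boor, 1976), $D_r^{-2}I\preceq\Gamma\preceq I$, where $D_r$ depends only on $r$ and not on the knots. This proves (S5).

Each term of $\mathcal E_T$ involves at most $r+1$ times. By (S1) and (S5), $\eta_S^\top\Sigma_S^{-1}\eta_S$ is at least $c_1$ times the sum of those terms whose times all lie in $S$. With $c_\Sigma=c_1/c_2$, we obtain
$$E\,\eta_S^\top\Sigma_S^{-1}\eta_S\ge c_\Sigma\,p^{r+1}\,\eta_T^\top\Sigma_T^{-1}\eta_T. \tag{S6}$$
For $N\le r$, this is immediate from $P(S=T)\ge p^{r+1}$.

To add measurement error, combine (S1) with (S4):
$$\eta_S^\top(\Sigma_S+\tau^2I)^{-1}\eta_S\ge\sum_Jv_J\,\eta_{J\cap S}^\top\Sigma_{J\cap S}^{-1}\eta_{J\cap S}.$$
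Take expectations, apply (S6) to each schedule $J$, and use (S4) again. This gives $I_q\ge c_\Sigma p^{r+1}I_0$.

For the upper bound on the infimum, take $r+1$ times with spacing $h$. Let $\eta$ equal one at the first time and zero at the others. By (S5), the noiseless information of the full schedule is at least a constant times $h^{1-2r}$. On a proper subset, the Newton interpolation polynomial has $H^r$ norm $O(h^{1-r})$, so the information is $O(h^{2-2r})$. Letting $\tau\to0$ and then $h\to0$ gives $I_q/I_0\to p^{r+1}$. ∎

### S1.6 Proof of Theorem 5

We use the ridge regression identity
$$\eta_S^\top(\kappa I+W_SW_S^\top)^{-1}\eta_S=\min_b\big\{\|b\|^2+\kappa^{-1}\|\eta_S-W_Sb\|^2\big\},\qquad\kappa>0. \tag{S7}$$
The minimum over $b$ of the expectation of the expression in braces is
$$\mathcal J=\eta^\top(\kappa p^{-1}I+WW^\top)^{-1}\eta.$$

**(a) Lower bound.** Take $\kappa=\lambda_m$ and $WW^\top=G-\lambda_mI$. The expectation of a minimum is at most the minimum of the expectations. Hence $\mathcal I\preceq(G+\lambda_mqp^{-1}I)^{-1}$, which gives the first inequality. The second follows from (2).

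**Upper bound.** Take
$$\kappa=\lambda_{L+1},\qquad V=(\psi_1,\dots,\psi_L),\qquad W=V\operatorname{diag}(\lambda_k-\kappa)^{1/2}.$$
Then $G\preceq\kappa I+WW^\top$, so (S7) is a lower bound for $\eta^\top G_S^{-1}\eta$. Let $\Xi$ be the diagonal matrix of attendance indicators, and put $A=V^\top\Xi V$.

Let $b_*$ attain $\mathcal J$, and put $e=\eta-Wb_*$. Then $b_*=pW^\top e/\kappa$. Define $\phi(S)=\|b_*\|^2+\|e_S\|^2/\kappa$, so that $E\phi(S)=\mathcal J$. At $b=b_*+h$, write $Wh=Vy$. The objective in (S7) equals
$$\phi(S)+\|h\|^2+\kappa^{-1}\{y^\top Ay-2y^\top V^\top(\Xi-pI)e\}.$$
On the event $\Omega=\{A\succeq xI\}$, its minimum is at least
$$\phi(S)-\frac{\|V^\top(\Xi-pI)e\|^2}{\kappa x}.$$
Off $\Omega$, the minimum is nonnegative.

Both $\phi$ and $1_\Omega$ are increasing in $S$. Harris's inequality for independent variables therefore gives $E(\phi1_\Omega)\ge\mathcal JP(\Omega)$. Moreover,
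$$E\|V^\top(\Xi-pI)e\|^2\le pq\,\varepsilon_L\|e\|^2\le q\,\varepsilon_L\kappa\mathcal J.$$
Consequently,
$$\eta^\top\mathcal I\eta\ge\{P(\Omega)-q\varepsilon_L/x\}\,\mathcal J. \tag{S8}$$

To bound $P(\Omega^c)$, we use Theorem 3.6 of Tropp (2012). For independent symmetric random matrices $X_j$ and $s>0$, it gives
$$P\Big\{\lambda_{\min}\Big(\sum_jX_j\Big)\le x\Big\}\le e^{sx}\operatorname{tr}\exp\Big(\sum_j\log Ee^{-sX_j}\Big).$$
Take $X_j=\Xi_{jj}v_jv_j^\top$, where the $v_j^\top$ are the nonzero rows of $V$. Then
$$\log Ee^{-sX_j}=\frac{g(\|v_j\|^2)}{\|v_j\|^2}\,v_jv_j^\top,\qquad g(u)=\log(q+pe^{-su}).$$
The function $g$ is convex and $g(0)=0$, so $g(u)/u$ is nondecreasing. Since $\sum_jv_jv_j^\top=I$, we obtain $P(\Omega^c)\le L\exp\{sx+g(\varepsilon_L)/\varepsilon_L\}$. Optimizing over $s$ gives $P(\Omega^c)\le Le^{-d(x\|p)/\varepsilon_L}$.

By (S8), $\mathcal I^{-1}\preceq(1-\delta_L)^{-1}(\kappa p^{-1}I+WW^\top)$. For $c\in\operatorname{col}(\Psi)$,
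$$c^\top(\kappa p^{-1}I+WW^\top)c=c^\top Gc+\kappa\,\frac qp\,\|c\|^2\le\Big(1+\frac qp\,\frac{\kappa}{\lambda_K}\Big)c^\top Gc .$$
This proves (a).

**(b)** Suppose first that $q<e^{-\beta}$. Since $d(x\|p)\to\log(1/q)$ as $x\to0$, we can fix $x\in(0,p)$ with $d(x\|p)>\beta$. Then $\delta_K\to0$ uniformly over the class. Part (a) with $L=K$ gives $\limsup F^*\le1+\theta q/p$.

For the lower bounds, divide $m=K\ell$ visits into $K$ blocks of size $\ell$, with normalized indicator vectors $u_1,\dots,u_K$. Put $P_0=\sum_bu_bu_b^\top$ and $u=K^{-1/2}\sum_bu_b$. For $a>1$, take
$$G=a(P_0-uu^\top)+uu^\top+\theta(I-P_0).$$
Here $\psi_K=u$, $\lambda_K=1$, $\lambda_{K+1}=\lambda_m=\theta$ and $\varepsilon_K=1/\ell$. Part (a) gives $F^*\ge1+\theta q/p$, which settles the first case.

Now suppose that $q>e^{-\beta}$. If block $b$ is missed entirely, the vector $u-\sqrt K\,u_b$ agrees with $u$ on $S$. It lies in the range of $P_0$, is orthogonal to $u$, and has squared norm $K-1$. By (S1), $u^\top G_S^{-1}u\le(K-1)/a$ in that case. Otherwise $u^\top G_S^{-1}u\le1$. Hence
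$$u^\top\mathcal Iu\le(1-q^\ell)^K+(K-1)/a.$$
Letting $a\to\infty$ gives $F^*\ge\exp(Kq^\ell)$. This tends to infinity because $\beta+\log q>0$. ∎
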